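\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\def\qed{\hfill $\Box$\medskip}
\def\pf{\noindent{\it Proof.} }
\def\cS{{\cal S}}
\def\cR{{\cal R}}
\def\cC{{\cal C}}
\def\cT{{\cal T}}
\def\cD{{\cal D}}
\def\diag{{\rm diag}}
\def\tr{{\rm tr}\,}

\title{Bounds on Functions of Quantum States\\ under Channels with Few Kraus Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho_1,\rho_2$ be $n\times n$ density matrices and let $k\ge2$. We construct a state that is at least as close to $\rho_1$ as $\Phi(\rho_2)$ is, for every channel $\Phi$ with $k$ Kraus operators. The same state serves for the fidelity, the trace distance, the relative entropy and all $\alpha$-$z$ R\'enyi divergences. We show that it can be produced exactly from $\rho_2$ with $2k$ Kraus operators, whatever the dimension, and that $2k-1$ are not enough in general. For unital channels with $k$ Kraus operators, the corresponding state is produced by a channel, not necessarily unital, with $k+2\sqrt k+O(1)$ Kraus operators. It is also produced, up to the factor $(1-\sqrt{k/K})^2$ in the operator order, by an average of $K>k$ unitary channels. The orders $\sqrt k$ and $\sqrt{k/K}$ are best possible. For $k\ge n$ we recover the optimal bounds of Li, Pelejo and Wang for unital channels.
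\end{abstract}

\section{Introduction}

Suppose a quantum channel $\Phi$ is used to bring a state $\rho_2$ close to a target state $\rho_1$. The outcome is judged by a scalar function $D(\rho_1,\Phi(\rho_2))$. Common choices are the trace distance, the fidelity (with its sign reversed) and the relative entropy:
\[
\tfrac12\tr|\sigma_1-\sigma_2|,\qquad
F(\sigma_1,\sigma_2)=\tr|\sqrt{\sigma_1}\sqrt{\sigma_2}|,\qquad
S(\sigma_1\|\sigma_2)=\tr\sigma_1(\log\sigma_1-\log\sigma_2).
\]
The main theorem of Li, Pelejo and Wang \cite[Theorem 3.3]{LPW} is an algorithm that gives the largest fidelity and the smallest relative entropy over all unital channels. A related construction for pure state entanglement appears in \cite{VJN}. Recently, Meroi et al.\ \cite{Me} described the optimal state by a taut string and showed that it is optimal for a large family of divergences.

These results place no limit on the size of the channel, and the optimal channel may need as many Kraus operators as the dimension of the system. The least number of Kraus operators of a channel, its {\it Kraus rank}, is the dimension of the environment that it discards. We therefore consider the following.

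\begin{problem}\label{prob}
Given states $\rho_1,\rho_2$ and an integer $k$, bound $D(\rho_1,\Phi(\rho_2))$ from below over the channels, or the unital channels, of Kraus rank at most $k$. Determine how many Kraus operators are needed to attain the bound.
\end{problem}

We write $\cD_n$ for the set of $n\times n$ density matrices and $\Omega_n$ for the set of nonincreasing probability vectors in $\mathbf R^n$. The eigenvalues of a Hermitian matrix $X$, in nonincreasing order, form the vector $\lambda(X)$. Majorization is denoted by $\prec$; see \cite{MOA}. Throughout, $k\ge2$ is an integer and $1\le c\le k$. Let $\cS_{c,k}$ be the set of channels
\[
\Phi(X)=\sum_{i=1}^kF_iXF_i^\dagger,\qquad \sum_{i=1}^kF_i^\dagger F_i=I_n,\qquad \Phi(I_n)\le cI_n,
\]
on $n\times n$ matrices. Then $\cS_{k,k}$ consists of all channels of Kraus rank at most $k$, and $\cS_{1,k}$ of the unital ones.

For a nonincreasing nonnegative vector $x$, padded with zeros, let $L_x$ be the piecewise linear function on $[0,\infty)$ with $L_x(s)=x_1+\cdots+x_s$ at the integers $s\ge0$. Call $s$ a {\it corner} of $x$ if $x_s>x_{s+1}$. For $b\in\Omega_n$, let $\cR_{c,k}(b)$ be the set of $x\in\Omega_n$ such that
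\begin{equation}\label{tube}
L_b(t)\le L_x(kt)\quad\hbox{and}\quad L_x(t)\le L_b(ct)\qquad\hbox{for all }t\ge0 .
\end{equation}
The right sides are concave and nondecreasing. So it suffices to check the first inequality at the corners of $b$, and the second at the corners of $x$. Put
\[
N(c,k)=\min\big\{2k,\ \lceil(\sqrt k+\sqrt c)^2\rceil+1\big\}.
\]
Our results rest on the following theorem.

\begin{theorem}\label{reach}
Let $\rho,\sigma\in\cD_n$, $b=\lambda(\rho)$ and $x=\lambda(\sigma)$.
\begin{itemize}
\item[{\rm (a)}] If $\sigma=\Phi(\rho)$ for some $\Phi\in\cS_{c,k}$, then $x\in\cR_{c,k}(b)$.
\item[{\rm (b)}] If $x\in\cR_{c,k}(b)$, then $\sigma=\Psi(\rho)$ for a channel $\Psi$ of Kraus rank at most $N(c,k)$. This channel need not satisfy $\Psi(I_n)\le cI_n$.
\item[{\rm (c)}] If $x\in\cR_{1,k}(b)$ and $K>k$ is an integer, then there are unitary $U_1,\dots,U_K$ such that
\[
\frac1K\sum_{i=1}^KU_i\rho U_i^\dagger\ \ge\ \big(1-\sqrt{k/K}\big)^2\sigma .
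\]
The left side can be taken diagonal in any prescribed orthonormal eigenbasis of $\sigma$.
\end{itemize}
\end{theorem}

Part (a) is elementary, and inequalities of this kind are known; see \cite{DH} and \cite[Theorem 2.5]{KM}. The new content is in the converses (b) and (c), which do not involve $n$. Daftuar and Hayden \cite{DH} described the spectra of a state and its partial trace exactly, by inequalities from Schubert calculus. They also showed that majorization suffices when the discarded system is large compared with the retained one; see also \cite{LPoW}. For the closely related problem of converting bipartite pure states, Coudron and Harrow \cite[Theorem 3]{CH} gave a protocol with $4\lceil d_\infty\rceil+8$ qubits, where $d_\infty$ is a transport distance between the logarithms of the spectra. Theorem \ref{reach} determines the least Kraus rank within a factor $2$ for every pair of states, and within a factor $1+O(k^{-1/2})$ when $x\prec b$.

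In Sections 2 and 3 we apply Theorem \ref{reach} to Problem \ref{prob} for two classes of functions. Theorem \ref{main} extends \cite[Theorem 3.3]{LPW}, and the examples after it show in what sense our estimates are sharp. Theorem \ref{reach} is proved in Section 4. Section 5 discusses what remains open, in particular the exact optimum over $\cS_{c,k}$ for a fixed $k<n$.

\section{Schur-convex functions}

In this section and the next, $a=\lambda(\rho_1)$, $b=\lambda(\rho_2)$, and $V$ is a unitary matrix with $\rho_1=V\diag(a)V^\dagger$. Set
\[
\ell_s=L_b(s/k),\qquad u_s=L_b(cs),\qquad 0\le s\le n .
\]
Given a weight vector $w$, equal to $(1,\dots,1)$ or to $a$, we construct a vector $d$ through its partial sums $z_s=d_1+\cdots+d_s$.

\medskip\noindent
{\bf Algorithm for $d$.}
\begin{itemize}
\item[] Step 0. Let $p$ be the number of nonzero entries of $w$. Pin $z_0=0$, and pin $z_s=u_s$ for $p\le s\le n$. This fixes $d_{p+1},\dots,d_n$.
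\item[] Step 1. For consecutive pinned indices $s<s'\le p$, set $d_j=a_j+\mu w_j$ for $s<j\le s'$, with $\mu$ chosen so that these entries add up to $z_{s'}-z_s$.
\item[] Step 2. If $\ell_s\le z_s\le u_s$ for all $s$, stop. Otherwise take $s$ with $\max\{z_s-u_s,\ell_s-z_s\}$ as large as possible, pin $z_s$ at the violated bound, and return to Step 1.
\end{itemize}

The algorithm computes a taut string. The extremal property in the next lemma is classical \cite{Da} and is the one used in \cite{Me}. Our addition is the lower obstacle $\ell$, which records the Kraus rank. We write $y_+=\max\{y,0\}$.

\begin{lemma}\label{string}
The vector $d$ lies in $\cR_{c,k}(b)$. For every $x\in\cR_{c,k}(b)$ and every real $t$,
\begin{equation}\label{hinge}
\sum_{j=1}^n(d_j-a_j-tw_j)_+\le\sum_{j=1}^n(x_j-a_j-tw_j)_+ .
\end{equation}
\end{lemma}

\pf
Consider the real vectors whose partial sums obey Step 0 and lie between $\ell$ and $u$. Let $d^*$, with partial sums $z^*_s$, be the unique one minimizing $\sum_{j\le p}(d_j-a_j)^2/w_j$. Put $\mu_j=(d_j^*-a_j)/w_j$ for $j\le p$, and $\mu_j=\infty$ for $j>p$. Varying one partial sum shows that, for $0<s<n$,
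\begin{equation}\label{bend}
\mu_s<\mu_{s+1}\ \Rightarrow\ z_s^*=u_s,\qquad\qquad \mu_s>\mu_{s+1}\ \Rightarrow\ z_s^*=\ell_s .
\end{equation}

We claim that every pin agrees with $z^*$. Suppose this holds so far, and Step 2 selects $s$ with $z_s>u_s$; the other case is symmetric. Let $i$ be the first index maximizing $z_i-z_i^*$. The maximum is positive, so $i$ is not pinned, and hence $\mu_i<\mu_{i+1}$. By (\ref{bend}),
\[
z_s-z_s^*\le z_i-u_i\le z_s-u_s,
\]
so $z^*_s=u_s$, as claimed. Each round pins a new index, so the algorithm stops. Its output is feasible, and by the Cauchy--Schwarz inequality it minimizes the objective among all vectors through the pins. Thus $d=d^*$.

We have $d_n\ge1-u_{n-1}\ge0$. Suppose $d_{s+1}\ge0$ and $d_s<d_{s+1}$. Then $s\ge p$ or $\mu_s<\mu_{s+1}$, so $z_s=u_s$. Concavity of $u$ gives $d_s\ge u_s-u_{s-1}\ge u_{s+1}-u_s\ge d_{s+1}$, a contradiction. By downward induction $d\in\Omega_n$. It satisfies (\ref{tube}) at the integers, so $d\in\cR_{c,k}(b)$.

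Finally, let $J=\{j:\mu_j>t\}$, and let $\{s+1,\dots,s'\}$ be a maximal interval in $J$. By (\ref{bend}), $s=0$ or $z_s=u_s$, and $s'=n$ or $z_{s'}=\ell_{s'}$. Hence $z_{s'}-z_s\le L_x(s')-L_x(s)$, and so $\sum_{j\in J}d_j\le\sum_{j\in J}x_j$. Since the left side of (\ref{hinge}) equals $\sum_{j\in J}(d_j-a_j-tw_j)$, the inequality follows.
\qed

\begin{theorem}\label{schur}
Let $D(\sigma_1,\sigma_2)=\psi(\lambda(\sigma_1-\sigma_2))$, where $\psi:\mathbf R^n\to\mathbf R$ is Schur-convex, and compute $d$ with $w=(1,\dots,1)$. Then
\[
D(\rho_1,\Phi(\rho_2))\ge\psi(a-d)\qquad\hbox{for all }\Phi\in\cS_{c,k}.
\]
The value $\psi(a-d)$ is attained by a channel of Kraus rank at most $N(c,k)$ that does not depend on $\psi$.
\end{theorem}

\pf
By Theorem \ref{reach}(a), $x=\lambda(\Phi(\rho_2))$ lies in $\cR_{c,k}(b)$. Inequality (\ref{hinge}) and Lidskii's theorem \cite[Chapter 9]{MOA} give $a-d\prec a-x\prec\lambda(\rho_1-\Phi(\rho_2))$. For the last statement, apply Theorem \ref{reach}(b) to $\sigma=V\diag(d)V^\dagger$.
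\qed

\section{Fidelity, relative entropy, and other divergences}

We now consider functions $D:\cD_n\times\cD_n\to\mathbf R\cup\{\infty\}$ that are invariant under simultaneous unitary similarity and have the following properties.
\begin{itemize}
\item[(D1)] $D(\sigma_1,\sigma_2)\ge D(\diag\,\lambda(\sigma_1),\diag\,\lambda(\sigma_2))$.
\item[(D2)] $D(\diag(Ty),\diag(Tx))\le D(\diag(y),\diag(x))$ for all probability vectors $x,y$ and all column stochastic matrices $T$.
\end{itemize}
Examples are the trace distance, the relative entropy \cite[Section 3]{LPW}, the maximal $f$-divergences for operator convex $f$ \cite[Theorem 3.1]{NNL}, and the $\alpha$-$z$ R\'enyi divergences
\[
\frac1{\alpha-1}\log\tr\big|\sigma_2^{(1-\alpha)/2z}\sigma_1^{\alpha/2z}\big|^{2z},\qquad \alpha,z>0,\ \alpha\ne1,
\]
with the usual convention on supports. For these, (D1) follows from the log majorization bounds for the singular values of a product \cite[Chapter 9]{MOA}; see also \cite{Me}. The cases $z=1$ and $z=1/2$ show that $-\tr\sigma_1^\alpha\sigma_2^{1-\alpha}$ and $-\tr|\sigma_1^\alpha\sigma_2^{1-\alpha}|$ belong to the class for $0<\alpha<1$. So every optimization problem in \cite[Theorem 3.3]{LPW} is covered.

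\begin{theorem}\label{main}
Compute $d$ with $w=a$, and put $\hat\rho=V\diag(d)V^\dagger$. Let $D$ be unitarily invariant and satisfy {\rm (D1)} and {\rm (D2)}.
\begin{itemize}
\item[{\rm (a)}] $D(\rho_1,\Phi(\rho_2))\ge D(\rho_1,\hat\rho)$ for all $\Phi\in\cS_{c,k}$. In particular,
\[
F(\rho_1,\Phi(\rho_2))\le\sum_{j=1}^n\sqrt{a_jd_j},\qquad
S(\rho_1\|\Phi(\rho_2))\ge\sum_{j:\,a_j>0}a_j\log\frac{a_j}{d_j}.
\]
\item[{\rm (b)}] Some channel of Kraus rank at most $N(c,k)$ maps $\rho_2$ to $\hat\rho$. Thus, for $c=k$,
\[
\inf_{\Phi\in\cS_{2k,2k}}D(\rho_1,\Phi(\rho_2))\ \le\ D(\rho_1,\hat\rho)\ \le\ \inf_{\Phi\in\cS_{k,k}}D(\rho_1,\Phi(\rho_2)).
\]
\item[{\rm (c)}] Let $c=1$, $K>k$ and $\eta=1-\sqrt{k/K}$. Some average $\Psi$ of $K$ unitary channels satisfies $\Psi(\rho_2)\ge\eta^2\hat\rho$ and
\[
F(\rho_1,\Psi(\rho_2))\ge\eta F(\rho_1,\hat\rho),\qquad
S(\rho_1\|\Psi(\rho_2))\le S(\rho_1\|\hat\rho)-2\log\eta .
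\]
\end{itemize}
\end{theorem}

\pf
Let $\Phi\in\cS_{c,k}$ and $x=\lambda(\Phi(\rho_2))$. Theorem \ref{reach}(a) and Lemma \ref{string} give
\[
\sum_j(d_j-ta_j)_+\le\sum_j(x_j-ta_j)_+\qquad\hbox{for all real }t.
\]
By Blackwell's theorem on dichotomies \cite{Bl}, this is equivalent to the existence of a column stochastic matrix $T$ with $Ta=a$ and $Tx=d$. Now (D1) and (D2) give (a). Parts (b) and (c) follow from Theorem \ref{reach} with $\sigma=\hat\rho$. In (c) we prescribe the columns of $V$ as the eigenbasis, so the last two inequalities hold term by term.
\qed

If $k\ge n$, then $\cR_{1,k}(b)=\{x\in\Omega_n:x\prec b\}$. This set contains the spectrum of the image of $\rho_2$ under every unital channel, and each of its members is reached by an average of $n$ unitary channels \cite[Lemma 1.2]{LPW}. In this case the bounds in Theorems \ref{schur} and \ref{main} are the exact optimal values over all unital channels, as found in \cite{LPW,Me}. For smaller $k$ they can be strictly stronger.

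\begin{example}\rm
Let $a=\frac15(1,1,1,1,1,0)$, $b=\frac1{100}(70,6,6,6,6,6)$, $c=1$ and $k=2$. Then
\[
(\ell_1,\dots,\ell_5)=(.35,.70,.73,.76,.79),\qquad (u_1,\dots,u_5)=(.70,.76,.82,.88,.94).
\]
Step 0 pins $z_5=.94$ and $z_6=1$. Step 1 gives $d_1=\cdots=d_5=.188$. Step 2 pins $z_2=.70$. Step 1 now gives $d=(.35,.35,.08,.08,.08,.06)$, and the algorithm stops. A unital channel with two Kraus operators therefore has fidelity below $0.909$. The maximum over all unital channels is $\sqrt{.94}>0.969$.
\end{example}

In the remaining examples $a\in\cR_{c,k}(b)$, as one checks at the corners. Then $d=a$, by (\ref{hinge}) with $x=a$ and $t=0$. So the fidelity bound equals $1$, and attaining it means mapping $\rho_2$ to $\rho_1$. We omit the common normalizing factor of $a$ and $b$, and write $y^{(r)}$ for an entry $y$ repeated $r$ times.

\begin{example}\rm
{\it For $c=k$ and every $k\ge2$, the number $2k$ cannot be lowered.} Let $n=2k^2$, $m=k/(n-1)$, and
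\[
b=(k,m^{(n-1)}),\qquad a=(1^{(2k)},0,\dots,0).
\]
If $\Phi$ has $2k-1$ Kraus operators, then $\Phi(\diag(b))\le k\Phi(e_1e_1^\dagger)+(2k-1)mI_n$. The first term has rank less than $2k$. Hence $\lambda_{2k}(\Phi(\diag(b)))\le(2k-1)m<1$.
\end{example}

\begin{example}\rm
{\it For $c=1$, an excess of order $\sqrt k$ is necessary.} For a large integer $q$, let $k=16q^2$, $K=k+q$, $s=k+2q$, $r=4qk$, $n=kr$, and
\[
b=(k,m^{(r-1)},0,\dots,0),\quad a=(1^{(s)},l^{(n-s)}),\quad m=\frac{2q}{s-1},\quad l=\frac{m(r-s)}{n-s}.
\]
Suppose a channel with Kraus operators $F_1,\dots,F_K$ maps $\diag(b)$ to $\diag(a)$. Since $s-K=q$, there is a $q$-dimensional $W\subseteq{\rm span}\{e_1,\dots,e_s\}$ orthogonal to every $F_ie_1$. Put $u=r-Kq-1$. There is a subspace $Z\subseteq{\rm span}\{e_1,\dots,e_r\}$ of dimension $u+1$ that contains $e_1$ and satisfies $F_iZ\perp W$ for all $i$.

The subspace $Z$ reduces $\diag(b)$, and the part of $\diag(b)$ on $Z$ has trace $k+um$. The image of this part is at most $\diag(a)$, and is supported on a subspace of $W^\perp$ of dimension at most $K(u+1)$. Therefore $k+um\le K+Kul$, that is, $u(m-Kl)\le q$. But as $q\to\infty$,
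\[
u(m-Kl)=um\,\frac{(K-1)s-qr}{kr-s}\ \sim\ 3qk\cdot\frac{2q}k\cdot\frac3{16q}=\frac98\,q .
\]
So $k+\sqrt k/4$ Kraus operators are not enough for large $q$.
\end{example}

\begin{example}\rm
{\it The order $\sqrt{k/K}$ in part {\rm (c)} cannot be improved.} Given $K>k$, let $r=\lceil\sqrt{K/(k-1)}\,\rceil$ and
\[
b=(1^{(r)},m^{(2K-1)}),\quad a=(1^{(r-1)},l^{(2K)}),\quad l=\frac1{(k-1)r+1},\quad m=\frac{2Kl-1}{2K-1}.
\]
Then $0\le m\le l\le1/2$, and the common sum of $a$ and $b$ is at most $3\sqrt{K/(k-1)}$. A mixture of $K$ unitary conjugates of $\diag(b)$ has the form $\omega=mI+(1-m)\sum_ip_iP_i$, where the $P_i$ are projections of rank $r$. The range of each $P_i$ contains a unit vector supported on the last $2K$ coordinates. Let $Q$ be a projection of rank $K$ on these coordinates whose range contains the $K$ vectors. Then
\[
\tr Q(\omega-\diag(a))\ge Km+1-m-Kl=(1-m)/2\ge1/4 .
\]
After normalization, the trace distance is at least $\frac1{12}\sqrt{(k-1)/K}$. The same lower bound then holds for any $\varepsilon$ with $\omega\ge(1-\varepsilon)\diag(a)$.
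\end{example}

\begin{example}\label{nonunital}\rm
{\it For $c=1$, the channel in part {\rm (b)} cannot be required to be unital.} Let $k=2$, $b=(2,1^{(n-1)})$, and let $a$ be constant. A unital $\Phi$ mapping $\rho_2$ to $\rho_1$ satisfies $\Phi(e_1e_1^\dagger)=I_n/n$, so its Kraus rank is at least $n$.
\end{example}

\section{Proof of Theorem \ref{reach}}

The pairs of spectra connected by $K$ Kraus operators form a convex cone, so we need only treat the extreme rays of the cone defined by (\ref{tube}). We will build these from pairs of constant spectra. We start with four lemmas. The first two are known; compare \cite{BL} and \cite{BRV}, respectively.

Call $(\alpha^1,\dots,\alpha^K;\beta)$ a {\it Horn tuple} if there are Hermitian matrices $A_i$ with $\lambda(A_i)=\alpha^i$ and $\lambda(\sum_i A_i)=\beta$.

\begin{lemma}\label{horn}
The Horn tuples of a given size form a convex cone. If the vectors of a Horn tuple have length $mN$, then summing their entries in consecutive blocks of length $N$ gives a Horn tuple.
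\end{lemma}

\pf
By considering partial sums we may assume $K=2$. For $I=\{i_1<\dots<i_r\}$, let $\pi(I)$ be the partition $(i_r-r,\dots,i_1-1)$. By the theorem of Klyachko and Knutson--Tao (see \cite{Fu}), nonincreasing vectors form a Horn tuple exactly when they satisfy the trace identity and
\[
\sum_{i\in H}\beta_i\le\sum_{i\in I}\alpha^1_i+\sum_{i\in J}\alpha^2_i
\]
for all index sets $I,J,H$ of equal size whose Littlewood--Richardson coefficient $c^{\pi(H)}_{\pi(I),\pi(J)}$ is positive. This gives the first claim.

Replace every index $i$ by the block $\{N(i-1)+1,\dots,Ni\}$. This replaces every box of the three partitions by an $N\times N$ square. Positivity of Littlewood--Richardson coefficients is preserved by multiplying all parts by $N$ and by transposition, so it is preserved by this replacement. The inequalities for the new index sets are the ones required of the block sums.
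\qed

Fix $K\ge3$, and define $\theta>1$ by $\theta+\theta^{-1}=K$.

\begin{lemma}\label{flat}
If $r,s$ are positive integers with $\theta^{-1}\le r/s\le\theta$, then there are $s\times r$ matrices $T_1,\dots,T_K$ with $\sum_iT_i^\dagger T_i=I_r/r$ and $\sum_iT_iT_i^\dagger=I_s/s$.
\end{lemma}

\pf
By King's theorem \cite[Section 6]{Ki}, such matrices exist if some $K$-tuple $(F_i)$ of $s\times r$ matrices is semistable, which means that $\dim\sum_iF_iZ\ge(s/r)\dim Z$ for every subspace $Z\subseteq\mathbf C^r$.

A tuple that is not semistable maps a subspace of dimension $p$ into one of codimension $q$, where $p/r+q/s>1$. Fixing the two subspaces imposes $Kpq$ independent linear conditions on the tuple. The subspaces vary in a family of dimension
\[
p(r-p)+q(s-q)<pq\,(r/s+s/r)\le Kpq .
\]
So a generic tuple is semistable.
\qed

Let $\cC_K$ be the set of pairs $(b,x)$ of finitely supported nonincreasing sequences that are, up to zeros, the spectra of $\sum_{i=1}^KT_i^\dagger T_i$ and $\sum_{i=1}^KT_iT_i^\dagger$ for some matrices $T_i$. By compression, the $T_i$ can be taken $n\times n$ whenever $b$ and $x$ have at most $n$ nonzero entries. In particular, the members of $\cC_K$ of bounded length form a closed set.

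By polar decomposition, $(b,x)\in\cC_K$ exactly when $(\alpha^1,\dots,\alpha^K;b)$ and $(\alpha^1,\dots,\alpha^K;x)$ are Horn tuples for some nonnegative $\alpha^i$. By Lemma \ref{horn}, $\cC_K$ is a convex cone and is closed under block sums. It is clearly closed under direct sums as well.

We will need real multiplicities. By a {\it pair} we now mean two nonincreasing nonnegative step functions on $(0,\infty)$, with finitely many steps and bounded supports. A sequence is identified with a function whose steps have length one. The {\it sum} $f+g$ of two pairs is taken pointwise. The {\it direct sum} $f\oplus g$ is formed in each component by placing the steps of $f$ and $g$ side by side in nonincreasing order. The pair
\[
[X,Y;m]=\Big(\frac mX\,1_{(0,X]},\ \frac mY\,1_{(0,Y]}\Big)
\]
is called a {\it flat}, with {\it widths} $(X,Y)$ and {\it heights} $(m/X,m/Y)$. It is {\it admissible} if $\theta^{-1}\le X/Y\le\theta$. A pair is {\it good} if it is zero or can be obtained from admissible flats by finitely many sums and direct sums.

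\begin{lemma}\label{good}
A good pair of sequences belongs to $\cC_K$.
\end{lemma}

\pf
Express the pair through finitely many admissible flats, and approximate their widths by admissible rational widths. Sums and direct sums are continuous in $L^1$, so the resulting pairs converge to the given one. Their supports are uniformly bounded.

Dilate one of these pairs by a common denominator $N$ of the widths. By Lemma \ref{flat} and the closure properties above, the dilated pair is in $\cC_K$. Taking block sums of length $N$ shows that the integrals of the undilated pair over the intervals $(j-1,j]$ form a member of $\cC_K$. Now pass to the limit.
\qed

Let $\cT$ be the set of pairs $(b,x)$ of nonincreasing nonnegative vectors in $\mathbf R^n$ that satisfy (\ref{tube}). It is a pointed polyhedral cone, so each of its members is a finite sum of points on extreme rays.

\begin{lemma}\label{extreme}
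If $(b,x)$ spans an extreme ray of $\cT$, then $L_b(r)=L_x(kr)$ at every corner $r$ of $b$, and $L_x(s)=L_b(cs)$ at every corner $s$ of $x$.
\end{lemma}

\pf
Let $\nu$ be the number of corners of $b$ plus the number of corners of $x$. Let $E$ be the $\nu$-dimensional space of pairs of real vectors that change value only at these corners. Near $(b,x)$, the set $\cT\cap E$ is defined by $\nu$ linear inequalities, one for each corner.

By (\ref{tube}), $b$ and $x$ have the same sum, and their last corners $r^*,s^*$ satisfy $kr^*\ge s^*$ and $cs^*\ge r^*$. On $E$, the two inequalities at $r^*$ and $s^*$ therefore amount to the single equation that the sums agree. If any other inequality were strict, the tight ones would have rank at most $\nu-2$. This is impossible on an extreme ray.
\qed

The next theorem is the main step.

\begin{theorem}\label{zigzag}
Suppose that
\[
{\rm (A)}\quad c=k\ \hbox{ and }\ \theta+\theta^{-1}=2k,\qquad\hbox{or}\qquad{\rm (B)}\quad \sqrt\theta\ge\sqrt c+\sqrt k .
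\]
Then every pair $(b,x)$ spanning an extreme ray of $\cT$ is good.
\end{theorem}

\pf
In both cases $\theta\ge\max\{c,k\}$. Consider the polygonal path $(X,Y)=(L_b^{-1}(h),L_x^{-1}(h))$, where $h$ runs from $0$ to the common sum and the inverses are taken on the supports. An edge with increments $(\Delta X,\Delta Y,\Delta h)$ is identified with the flat $[\Delta X,\Delta Y;\Delta h]$. Then $(b,x)$ is the direct sum of the edges, and their heights are nonincreasing along the path.

By (\ref{tube}), the path stays between the {\it upper ray} $Y=kX$ and the {\it lower ray} $X=cY$. By Lemma \ref{extreme}, at an interior vertex the first height can drop only on the upper ray, and the second only on the lower ray.

An edge with $1/k\le\Delta X/\Delta Y\le c$ is admissible. Unless it is the last edge, it runs along one of the rays. Call the other edges {\it crossings}. A crossing starts at a nonzero point of one ray and heads for the other ray, which it reaches unless it is the last edge. If there is no crossing, we are done.

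Interchanging the two components interchanges $c$ and $k$. Nothing below uses $c\le k$ or the integrality of $k$, so we describe only crossings that leave the upper ray.

In case (A), put
\[
\varphi(\xi)=\frac{(\theta-\xi)_+^2}{4(\theta-k)} .
\]
Since $\theta+\theta^{-1}=2k$,
\begin{equation}\label{phi}
\varphi(\xi)=k-\xi+\frac{(\xi-\theta^{-1})^2}{4(\theta-k)}\qquad(\xi\le\theta).
\end{equation}
In particular, $\varphi(\xi)\ge(k-\xi)_+$ for all $\xi$.

\medskip\noindent
{\bf Assertion.} {\it Suppose a crossing starts at $(t,kt)$ and has heights $(v,w)$. Put $\gamma=w/v>c$, and let $G$ be the direct sum of this edge and all later edges. Let $f_j=[X_j,Y_j;m_j]$, $1\le j\le q$, be admissible flats with heights at least $(v,w)$ and with $\sum_j(X_j,Y_j)=(t,kt)$. In case {\rm (A)}, assume that
\begin{align}
\sum_j(Y_j-\xi X_j)_+&\le t\varphi(\xi)\qquad(\xi\ge1/\gamma),\label{I1}\\
\sum_j(X_j-\xi Y_j)_+&\le t\varphi(\xi)\qquad(\xi\ge1).\label{I2}
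\end{align}
In case {\rm (B)}, assume that
\begin{equation}\label{IB}
Y_j\le\sqrt{k\theta}\,X_j\quad\hbox{and}\quad X_j\le\sqrt{c\theta}\,Y_j\qquad\hbox{for all }j .
\end{equation}
Then $G=G_1\oplus\cdots\oplus G_q$, where every $f_j\oplus G_j$ is good.}

\medskip
The edges before the first crossing have $Y_j=kX_j$, so they satisfy these hypotheses. Thus the Assertion implies the theorem. We prove it, together with its mirror image, by induction on the number of crossings in $G$.

\medskip\noindent
{\bf Step 1. Dividing the crossing.} If the crossing stops short of the lower ray, prolong it for the moment. Its direction is $(\gamma,1)$, so it meets that ray at $(ct',t')$, where
\[
t'=t\,\frac{\gamma k-1}{\gamma-c}>kt .
\]
Let $0\le\tau\le\gamma$. If $X_j/Y_j\ge\gamma$, set $\delta_j=0$. Otherwise $(X_j+\gamma\delta)/(Y_j+\delta)$ is strictly increasing in $\delta$, and we let $\delta_j$ be the point of $[0,\theta X_j-Y_j]$ where this ratio is closest to $\tau$. Each $\delta_j$ is continuous in $\tau$ and vanishes at $\tau=0$.

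If possible, choose $\tau$ so that $\sum_{j\ge1}\delta_j=t'-kt$. If not, take $\tau=\gamma$ and add an index $j=0$, with $X_0=Y_0=0$ and $\delta_0=t'-kt-\sum_{j\ge1}\delta_j>0$. The crossing is now the direct sum of the pieces $s_j=[\gamma\delta_j,\delta_j;w\delta_j]$, where $s_j=0$ if $\delta_j=0$. Put
\[
X_j'=X_j+\gamma\delta_j,\qquad Y_j'=Y_j+\delta_j .
\]
Then $\sum_j(X_j',Y_j')=(ct',t')$, and by construction
\begin{equation}\label{rule}
X_j'<\tau Y_j'\ \Rightarrow\ Y_j'=\theta X_j,\qquad\qquad X_j'>\tau Y_j'\ \Rightarrow\ \delta_j=0 .
\end{equation}

\noindent
{\bf Step 2. Bounds on the new widths.}

\smallskip
{\it Case} (A). We claim that
\begin{equation}\label{newA}
\sum_j(X_j'-\xi Y_j')_+\le t'\varphi(\xi)\qquad(\xi>0).
\end{equation}
The left side is nonincreasing in $\xi$ and $\varphi(\theta)=0$, so we may assume $\xi\le\theta$. By (\ref{rule}), $kt'=\sum_jX'_j\le\tau t'+t$, and hence $\tau\ge k-1\ge1$.

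If $\xi\ge\tau$, only indices with $\delta_j=0$ contribute to (\ref{newA}), and the claim follows from (\ref{I2}).

If $\xi<\tau$, put $\xi'=\theta-(\xi\theta-1)/\gamma$, which is at least $1/\gamma$. Whenever $\xi Y_j'-X_j'$ is positive, (\ref{rule}) gives $\delta_j=\theta X_j-Y_j$, and so $\xi Y_j'-X_j'=\gamma(Y_j-\xi'X_j)$. By (\ref{I1}),
\[
\sum_j(\xi Y_j'-X_j')_+\ \le\ \gamma t\varphi(\xi')\ \le\ \frac{t\theta^2}{\gamma}\cdot\frac{(\xi-\theta^{-1})^2}{4(\theta-k)}\ \le\ t'\,\frac{(\xi-\theta^{-1})^2}{4(\theta-k)} .
\]
The last inequality holds because $\theta^2+1=2k\theta$ gives
\[
\frac{t'}t-\frac{\theta^2}\gamma=\frac{k(\gamma-\theta)^2}{\gamma(\gamma-k)}\ge0 .
\]
Adding $\sum_j(X_j'-\xi Y_j')=t'(k-\xi)$ and using (\ref{phi}), we obtain (\ref{newA}).

\smallskip
{\it Case} (B). Suppose $\tau>\sqrt{c\theta}$. By (\ref{rule}) and (\ref{IB}), each $j$ satisfies $X_j'/Y_j'\ge\tau>c$, or
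\[
\frac{X_j'}{Y_j'}>\frac{\gamma(\theta X_j-Y_j)}{\theta X_j}\ge\sqrt{c\theta}\,\big(1-\sqrt{k/\theta}\big)\ge c .
\]
This contradicts $\sum_jX_j'=c\sum_jY_j'$. Hence $\tau\le\sqrt{c\theta}$, and (\ref{rule}) and (\ref{IB}) give
\begin{equation}\label{newB}
X_j'\le\sqrt{c\theta}\,Y_j'\qquad\hbox{for all }j.
\end{equation}

In both cases $X_j'\le\theta Y_j'$ for all $j$. So $s_0$ is admissible when it is present. For $j\ge1$ we have $Y_j\le Y_j'\le\theta X_j\le\theta X_j'$, so flats with widths $(X_j,Y_j')$ or $(X_j',Y_j')$ are admissible.

\medskip\noindent
{\bf Step 3. The last crossing.} If $j\ge1$ and $\delta_j>0$, then $vX_j<wY_j\le m_j$. Comparing values on each step gives
\begin{equation}\label{three}
f_j\oplus s_j=[X_j,Y_j;\,m_j-wY_j]+[X_j,Y_j';\,wY_j-vX_j]+[X_j',Y_j';\,vX_j'] .
\end{equation}
Hence every $f_j\oplus s_j$ is good. If the crossing was prolonged, multiply all $\delta_j$ by a common factor in $(0,1)$ to restore its length. The admissible widths form a convex cone, so $s_0$ and the flats in (\ref{three}) remain admissible.

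If there is no later crossing, all later edges are admissible. We take $G_j=s_j$, and adjoin $s_0$ and the later edges to $G_1$. This proves the Assertion in that case.

\medskip\noindent
{\bf Step 4. Passing to the next crossing.} Suppose there is a later crossing. The next one starts at $(ct'',t'')$ with $t''\ge t'$. The first height does not drop on the lower ray, so this crossing has heights $(v,w')$, with $\gamma'=v/w'>k$.

For $j\ge1$ we write $f_j\oplus s_j=g_j+h_j$, where $g_j$ is good and $h_j$ is a direct sum of one or two admissible flats. These flats have heights at least $(v,w')$ and total widths $(X_j',Y_j')$. There are three possibilities.

\begin{itemize}
\item[(i)] If $\delta_j=0$, take $g_j=0$ and $h_j=f_j$.
\item[(ii)] If $\delta_j>0$ and $Y_j'\le\gamma'X_j'$, let $h_j$ be the last term of (\ref{three}), and $g_j$ the sum of the other two.
\item[(iii)] If $\delta_j>0$ and $Y_j'>\gamma'X_j'$, put $Y_j''=Y_j'-\gamma\gamma'\delta_j$. Then $\gamma'X_j<Y_j''\le Y_j$. Take
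\begin{align*}
g_j&=[X_j,Y_j;\,m_j-wY_j]+[X_j,Y_j';\,(w-w')Y_j'],\\
h_j&=[X_j,Y_j'';\,w'Y_j'']\oplus[\gamma\delta_j,\gamma\gamma'\delta_j;\,w\delta_j].
\end{align*}
The identity $f_j\oplus s_j=g_j+h_j$ follows from $w=\gamma\gamma'w'$. Both flats of $h_j$ have their ratio $Y/X$ in $[\gamma',Y_j/X_j]$, so they are admissible.
\end{itemize}

Form a new family from the flats of all the $h_j$, the flat $s_0$, and the edges on the lower ray between the two crossings. Its widths add up to $(ct'',t'')$. We check that it satisfies the mirror image of the hypotheses.

In case (B), this follows from (\ref{newB}), from $Y_j'/X_j'\le Y_j/X_j$ for $j\ge1$, and from the range of ratios in (iii). The flat $s_0$ and the edges on the lower ray have $1\le X/Y\le\sqrt{c\theta}$.

In case (A) we need, with sums over the new family,
\[
\sum(X-\xi Y)_+\le t''\varphi(\xi)\quad(\xi\ge1/\gamma'),\qquad\quad \sum(Y-\xi X)_+\le t''\varphi(\xi)\quad(\xi\ge1).
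\]
The flats in (iii) contribute nothing to the first sum, and the edges on the lower ray contribute $(t''-t')(k-\xi)_+$. So the first inequality follows from (\ref{newA}).

To the second sum, $s_0$ and the edges on the lower ray contribute nothing. Each $h_j$ contributes at most $(Y_j-\xi X_j)_+$. Indeed, its contribution is $(Y_j''-\xi X_j)_+$ in (iii) when $\xi>\gamma'$, and is $(Y_j'-\xi X_j')_+$ in all other cases. So the second inequality follows from (\ref{I1}).

Let $G'$ be the direct sum of the edges from the next crossing on. By induction, $G'$ can be divided among the flats of the new family so that each flat, together with its share, is good. Let $G_j'$ be the total share of the flats of $h_j$. Then $h_j\oplus G_j'$ is good.

The values of $G_j'$ are at most $(v,w')$. So its steps come after those of $h_j$, and also after those of $f_j\oplus s_j$, which has the same widths. Therefore
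\[
f_j\oplus s_j\oplus G_j'=g_j+(h_j\oplus G_j'),
\]
and this pair is good. Take $G_j=s_j\oplus G_j'$. Finally, adjoin to $G_1$ the flat $s_0$ and the edges on the lower ray, each with its share. These are good, so the Assertion follows.
\qed

\noindent{\bf Proof of Theorem \ref{reach}.}

(a) Let $P$ project onto $s$ leading eigenvectors of $\sigma$. The adjoint map satisfies $0\le\Phi^*(P)\le I_n$ and $\tr\Phi^*(P)=\tr P\Phi(I_n)\le cs$. Hence $L_x(s)=\tr\rho\,\Phi^*(P)\le L_b(cs)$.

Let $\rho'$ be the part of $\rho$ on $r$ leading eigenvectors. Then $\Phi(\rho')\le\sigma$, and $\Phi(\rho')$ has trace $L_b(r)$ and rank at most $kr$. Hence $L_b(r)\le L_x(kr)$.

\medskip
(b) For $K=2k$, use $\cR_{c,k}(b)\subseteq\cR_{k,k}(b)$ and case (A). For $K=\lceil(\sqrt k+\sqrt c)^2\rceil+1$, we have $\theta>K-1$, and case (B) applies. In either case $(b,x)$ is a sum of good pairs by Theorem \ref{zigzag}, so $(b,x)\in\cC_K$ by Lemma \ref{good}.

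After multiplying by unitary matrices, we obtain $n\times n$ matrices $T_i$ with $\sum_iT_i^\dagger T_i=\rho$ and $\sum_iT_iT_i^\dagger=\sigma$. The block column with entries $T_i\rho^{-1/2}$ is an isometry from the support of $\rho$ into $\mathbf C^{nK}$. Extend it to an isometry on $\mathbf C^n$. Its $K$ blocks $F_i$ satisfy $F_i\rho^{1/2}=T_i$, so they are the Kraus operators of a channel mapping $\rho$ to $\sigma$.

\medskip
(c) It suffices to find a Horn tuple $(b,\dots,b;y)$, with $K$ summands, such that $y\ge(\sqrt K-\sqrt k)^2x$ entrywise. A common unitary conjugation then puts the sum in the prescribed basis. By Lemma \ref{horn}, we may assume that $(b,x)$ spans an extreme ray of $\cT$, with $c=1$.

Let $P$ be the map that averages a vector over each block $(s',s]$ between consecutive corners of $x$, with $0$ counted as a corner. Lemma \ref{extreme} gives $x=Pb$. Write $b=\sum_r\beta_r{\bf 1}_r$, where $r$ runs over the corners of $b$, $\beta_r=b_r-b_{r+1}$ and ${\bf 1}_r=(1^{(r)},0,\dots,0)$.

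Put $h=\sqrt{kK}$. For $r$ in the block $(s',s]$, let $f_r=P{\bf 1}_r$ if $s\le hr$, and $f_r={\bf 1}_{s'}$ otherwise. On this block, $x-\sum_r\beta_rf_r$ vanishes unless some $r$ satisfies $s'<r<s/h$. If $r_0$ is the largest such $r$, its value is
\[
\sum_{s'<r\le r_0}\beta_r\frac{r-s'}{s-s'}\le\frac{L_b(r_0)-L_b(s')}{s-s'}\le\frac{L_x(kr_0)-L_x(s')}{s-s'}=x_s\,\frac{kr_0-s'}{s-s'}\le\frac kh\,x_s .
\]
Thus $\sum_r\beta_rf_r\ge(1-k/h)x$.

Each $f_r$ is nonincreasing, with entries in $[0,1]$. Its sum is at most $r$, and it has at most $hr$ nonzero entries. Rounding $(K-h)f_r$ upwards therefore gives an integer vector with entries at most $K$ and sum at most $Kr$. Repeatedly add $1$ to the first entry smaller than $K$, until the sum is $Kr$. Call the resulting nonincreasing vector $g_r$.

List the indices in order, each as often as the corresponding entry of $g_r$, and deal the list cyclically into $K$ sets. Each set receives $r$ distinct indices. So $\diag(g_r)$ is a sum of $K$ projections of rank $r$. By Lemma \ref{horn}, $(b,\dots,b;y)$ is a Horn tuple for $y=\sum_r\beta_rg_r$, and
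\[
y\ge(K-h)(1-k/h)\,x=(\sqrt K-\sqrt k)^2x .
\]
This completes the proof. \qed

\section{Concluding remarks and further research}

For a pair of states with different spectra, let $\kappa$ be the least integer $k$ for which (\ref{tube}) holds with $c=k$. By Theorem \ref{reach}, the least Kraus rank of a channel connecting them lies between $\kappa$ and $2\kappa$. If the output is majorized by the input, as the optimal state of \cite[Theorem 3.3]{LPW} is, this rank is also at most $\lceil\kappa+2\sqrt\kappa\,\rceil+2$.

There is a consequence for the exact conversion of bipartite pure states by local isometries and quantum messages. One message suffices for such a conversion \cite[Lemma 3.2]{vDH}, and a message of $q$ qubits acts on the sender's reduced state as a channel of Kraus rank at most $2^q$. So the least number of qubits is $\lceil\log_2\kappa\rceil$ or $\lceil\log_2\kappa\rceil+1$.

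We have not determined the exact optimum over $\cS_{c,k}$ for a fixed $k<n$. For general channels, our bound lies between the optimal values for $k$ and for $2k$ Kraus operators. For unital channels, Example \ref{nonunital} shows that further inequalities would be needed to describe the states reached exactly, and it would be interesting to find them. The best coefficient of $\sqrt k$ in Theorem \ref{reach}(b) for $c=1$ is also open. Our results place it between $1/4$ and $2$.

\end{document}
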